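\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\rds}{\mathbb{R}^{d*}}

\title{A shooting proof of the control reformulation of continuous-time finite state mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averboukh proved that the relaxed solutions of a continuous-time finite state mean field game on a finite horizon are exactly the minimizers in a control problem whose cost is the regret of a player with a strictly positive initial distribution. We give a short proof of this theorem, with a sign misprint in the cost corrected. The assumptions are the original ones: the control space is a compact metric space, the data are continuous, and the transition rates and running payoff are Lipschitz in the distribution. The original proof rests on an existence theorem obtained from a set-valued fixed point theorem in a space of measures. We replace it by a shooting argument that uses only elementary facts on ODEs and Brouwer's theorem on the simplex of terminal distributions. The viability and attainability theorems for value multifunctions follow in a few lines.

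\medskip
\noindent\textbf{MSC Classification (2020):} 49N80, 91A16, 34B15, 34H05.
\end{abstract}

\section{Introduction}

Mean field games, introduced by Lasry, Lions~\cite{LL} and Huang, Malham\'e, Caines~\cite{HMC}, describe equilibria in large populations of identical players. When each player controls a continuous-time Markov chain with finitely many states, an equilibrium solves a two-point boundary value problem for a system of ODEs. This problem may have many solutions. Averboukh~\cite[Theorem~4.2]{Av} showed that they coincide with the minimizers of a control problem with mixed constraints, and also with its processes of zero cost. From this he derived a description of the set of equilibrium values. Related characterizations are given in~\cite{GHZ} for discrete time and in~\cite{GHZZ} for diffusions.

The theorem has two parts. The first says that the cost is nonnegative and vanishes precisely at equilibria. In~\cite{Av} this is obtained from a probabilistic representation and dynamic programming. Averboukh and Volkov~\cite[proof of Theorem~5.1]{AV}, working on the planning problem, later used an integration by parts to pass from zero cost to equilibrium. We use their computation.

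The second part says that every minimizer has zero cost, and this is where the difficulty lies. In~\cite{Av} it is deduced from the existence of an equilibrium. That proof uses the compactness of the space of control measures, their disintegration, the continuity of trajectories under narrow convergence, the upper semicontinuity of the best response and the Fan--Glicksberg theorem. The existence proofs in~\cite{CF},~\cite{DGG} also use set-valued fixed point theorems in infinite dimensions. The best response becomes single-valued if the optimal control is unique~\cite{GMS}, or after entropy regularization, which is carried out for finite control sets in~\cite{CK} (discrete time) and~\cite{EFCK} (continuous time). In~\cite{GMS} and~\cite{EFCK} the fixed point is still sought in a space of functions of time.

Our proof of the second part is finite-dimensional. It rests on two observations. First, no equilibrium is needed: it is enough to find admissible processes of arbitrarily small cost. So we may use a nearly optimal feedback that is locally Lipschitz, and we never pass to a limit in the strategies. Second, with such a feedback the whole trajectory is determined by the terminal distribution $p$. We solve the coupled system backward from $p$, and then move the prescribed initial distribution forward with the transition rates so obtained. This defines a continuous map of the simplex into itself. At a fixed point, the backward and forward flows solve the same linear equation and agree at the final time, so they coincide.

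Several ingredients are familiar. Shooting is a classical method for boundary value problems, and a backward step followed by a forward step is the scheme of~\cite{GMS}. Our feedback plays the role of the softmax policy of~\cite{CK},~\cite{EFCK}, although we leave the Bellman equation unchanged. Its weights are in the spirit of Nash's map~\cite{Nash} and of approximate selections~\cite{Cellina}. What we have not found in the literature is the reduction to Brouwer's theorem on the simplex of terminal distributions.

Section~\ref{sect:setting} fixes the notation. In Section~\ref{sect:relaxation}, we introduce relaxed strategies and construct approximate solutions. The main theorem is proved in Section~\ref{sect:control}. Section~\ref{sect:dependence} deduces the viability and attainability theorems of~\cite{Av}. The Appendix, which is not used in these proofs, recovers the existence theorem. Three misprints in~\cite{Av} affect the statements; they are corrected in Remarks~\ref{rem:sign} and~\ref{rem:misprints}.

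\section{Problem setting}\label{sect:setting}

The states are $1,\ldots,d$. Payoff vectors are columns in $\rd$, while $\rds$ denotes the space of rows. Distributions of players belong to the simplex
\[\Sigma^d\triangleq\{m\in\rds:\ m_i\geq 0,\ m_1+\ldots+m_d=1\}.\]
A Kolmogorov matrix is a $d\times d$ matrix with nonnegative off-diagonal entries and zero row sums. At time $t\in[0,T]$, a player who uses the control $u\in U$ against the distribution $m$ jumps with the rates given by a Kolmogorov matrix $Q(t,m,u)$. In the state $i$, the running payoff is $g(t,i,m,u)$ and the terminal payoff is the $i$-th coordinate of $\sigma(m)\in\rd$. The players maximize their expected total payoffs. The assumptions of~\cite{Av} are in force throughout:
\begin{enumerate}[label=(C\arabic*)]
\item $U$ is a nonempty compact metric space;
\item $Q$, $g$ and $\sigma$ are continuous;
\item $Q$ and $g$ are Lipschitz in $m$, with a constant independent of $t$ and $u$.
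\end{enumerate}
Let $C$ bound all $|Q_{i,j}|$ and $|g|$. Let $\pi:\rds\to\Sigma^d$ be the Euclidean projection. We extend $Q$ and $g$ to all $m\in\rds$ by substituting $\pi(m)$ for $m$. Since $\pi$ is Lipschitz, this preserves (C2) and (C3), as well as the bound $C$ and the Kolmogorov property.

The Hamiltonian $H=(H_1,\ldots,H_d)^{\top}$ and the loss caused by a control $u$ are
\begin{align*}
H_i(t,m,\phi)&\triangleq\max_{u\in U}\Bigl[\sum_{j=1}^dQ_{i,j}(t,m,u)\phi_j+g(t,i,m,u)\Bigr],\\
\delta_i(t,m,\phi,u)&\triangleq H_i(t,m,\phi)-\sum_{j=1}^dQ_{i,j}(t,m,u)\phi_j-g(t,i,m,u).
\end{align*}
Thus $\min_{u\in U}\delta_i(t,m,\phi,u)=0$ and $|H_i(t,m,\phi)|\leq C(1+\sum_j|\phi_j|)$.

Solutions of ODEs are absolutely continuous and satisfy the equations almost everywhere. Outside the Appendix, we use only the following textbook results (see~\cite{CL} for the first two).
\begin{itemize}
\item Suppose the right-hand side of an ODE is continuous in time, state and parameters, is locally Lipschitz in the state uniformly in the other variables, and grows at most linearly in the state. Then the Cauchy problem posed at either end of a compact interval has a unique solution on that interval. It is jointly continuous in time, the Cauchy data and the parameters.
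\item A linear ODE with bounded measurable coefficients has exactly one solution with a given value at a given time. This solution is the limit of the Picard iterates.
\item Every continuous map $\Sigma^d\to\Sigma^d$ has a fixed point (Brouwer's theorem).
\end{itemize}

\begin{lemma}\label{lm:positive}
Let $A(t)$, $t\in[t_0,T]$, be a measurable family of Kolmogorov matrices with entries bounded in modulus by $C$. If $\frac{d}{dt}y=yA(t)$ and $y(t_0)\in\Sigma^d$, then, for all $t\in[t_0,T]$ and all $i$,
\[y(t)\in\Sigma^d,\qquad y_i(t)\geq e^{-C(t-t_0)}y_i(t_0).\]
\end{lemma}
\begin{proof}
The rows of $A(t)$ sum to zero, so $\sum_iy_i(t)$ is constant. The function $v(t)\triangleq e^{C(t-t_0)}y(t)$ solves $\frac{d}{dt}v=v(A(t)+CI)$, and $A(t)+CI$ has nonnegative entries. Hence all Picard iterates starting from the constant $v(t_0)$ are at least $v(t_0)$ coordinatewise, and so is their limit.
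\end{proof}

\section{Relaxation and approximate solutions}\label{sect:relaxation}

Fix $t_0\in[0,T]$ and $m_0\in\Sigma^d$. Let $\mathcal{P}(U)$ be the set of Borel probabilities on $U$. A relaxed feedback strategy, or simply a strategy, is a map $\nu(\cdot):[t_0,T]\to(\mathcal{P}(U))^d$ such that $t\mapsto\int_U\zeta(u)\nu_i(t,du)$ is measurable for all $i$ and all continuous $\zeta$. For $\nu\in(\mathcal{P}(U))^d$, define the Kolmogorov matrix $\mathcal{Q}(t,m,\nu)$ and the column $g(t,m,\nu)$ by
\[\mathcal{Q}_{i,j}(t,m,\nu)\triangleq\int_UQ_{i,j}(t,m,u)\nu_i(du),\qquad g_i(t,m,\nu)\triangleq\int_Ug(t,i,m,u)\nu_i(du).\]
The column of averaged losses is
\begin{equation}\label{eq:Delta}
\Delta(t,m,\phi,\nu)\triangleq H(t,m,\phi)-\mathcal{Q}(t,m,\nu)\phi-g(t,m,\nu).
\end{equation}
Its coordinates $\Delta_i=\int_U\delta_i\,d\nu_i$ are nonnegative. Moreover, $\Delta_i=0$ if and only if $\nu_i$ maximizes the $i$-th coordinate of $\mathcal{Q}(t,m,\nu)\phi+g(t,m,\nu)$ over $\mathcal{P}(U)$.

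Consider the Kolmogorov and Bellman equations with their boundary conditions:
\begin{gather}
\frac{d}{dt}m(t)=m(t)\mathcal{Q}(t,m(t),\nu(t)),\qquad \frac{d}{dt}\phi(t)=-H(t,m(t),\phi(t)),\label{eq:system}\\
m(t_0)=m_0,\qquad\phi(T)=\sigma(m(T)).\label{eq:boundary}
\end{gather}
Here $m(\cdot)$ takes values in $\Sigma^d$. In this notation, \cite[Definition~3.1]{Av} reads as follows.

\begin{definition}\label{def:solution}
A pair $(\phi(\cdot),m(\cdot))$ is a solution of the mean field game with equilibrium strategy $\nu(\cdot)$ if \eqref{eq:system}, \eqref{eq:boundary} hold and $\Delta(t,m(t),\phi(t),\nu(t))=0$ for a.e. $t\in[t_0,T]$.
\end{definition}

\begin{proposition}\label{prop:approx}
For every $\varepsilon>0$, there is a triple $(\phi(\cdot),m(\cdot),\nu(\cdot))$ satisfying \eqref{eq:system}, \eqref{eq:boundary} such that $\Delta_i(t,m(t),\phi(t),\nu(t))\leq\varepsilon$ for all $i$ and $t$.
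\end{proposition}
\begin{proof}
\emph{Step 1: a nearly optimal feedback.} Fix $\lambda\in\mathcal{P}(U)$ that charges every nonempty open set; for instance, put mass $2^{-n}$ at the $n$-th point of a dense sequence. For $(t,m,\phi)\in[0,T]\times\rds\times\rd$, set
\[w_i\triangleq\max\{\varepsilon-\delta_i,0\},\qquad
\kappa_i(t,m,\phi)(du)\triangleq\frac{w_i(t,m,\phi,u)\,\lambda(du)}{\int_Uw_i(t,m,\phi,u')\,\lambda(du')}.\]
The denominator is positive, since $w_i$ is continuous and equals $\varepsilon$ at some $u$. The probability $\kappa_i$ is concentrated on $\{u:\delta_i<\varepsilon\}$. So, for $\kappa=(\kappa_1,\ldots,\kappa_d)$,
\begin{equation}\label{eq:eps}
\Delta_i(t,m,\phi,\kappa(t,m,\phi))\leq\varepsilon.
\end{equation}

Put $A(t,m,\phi)\triangleq\mathcal{Q}(t,m,\kappa(t,m,\phi))$. This is a Kolmogorov matrix with entries
\[A_{i,j}=\frac{\int_UQ_{i,j}w_i\,d\lambda}{\int_Uw_i\,d\lambda},\qquad |A_{i,j}|\leq C.\]
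By (C2) and (C3), the function $\sum_jQ_{i,j}\phi_j+g$ is continuous, and it is locally Lipschitz in $(m,\phi)$ uniformly in $(t,u)$. Both properties pass to its maximum $H_i$, then to $\delta_i$ and $w_i$, and then to the two integrals. They pass to $A_{i,j}$ because a positive continuous denominator is bounded away from zero on compact sets.

\emph{Step 2: shooting.} Given $p\in\Sigma^d$, consider the backward Cauchy problem in $\rds\times\rd$
\begin{equation}\label{eq:backward}
\frac{d}{dt}x=xA(t,x,\phi),\quad\frac{d}{dt}\phi=-H(t,x,\phi),\qquad x(T)=p,\quad\phi(T)=\sigma(p).
\end{equation}
Its right-hand side is continuous, locally Lipschitz in $(x,\phi)$ and of linear growth. Hence it has a unique solution $(x_p(t),\phi_p(t))$ on $[t_0,T]$, and this solution is continuous in $(t,p)$. The curve $x_p$ may leave the simplex. Put $A_p(t)\triangleq A(t,x_p(t),\phi_p(t))$, and let $y_p$ solve the linear forward problem
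\[\frac{d}{dt}y=yA_p(t),\qquad y(t_0)=m_0.\]
By Lemma~\ref{lm:positive}, $y_p$ stays in $\Sigma^d$. Since $A_p(t)$ is continuous in $(t,p)$, the map $p\mapsto y_p(T)$ is a continuous map of $\Sigma^d$ into itself. Brouwer's theorem gives a point $p$ with
\[y_p(T)=p=x_p(T).\]
Both $x_p$ and $y_p$ solve the linear equation $\frac{d}{dt}y=yA_p(t)$, so they coincide on $[t_0,T]$. In particular, $x_p$ stays in $\Sigma^d$ and $x_p(t_0)=m_0$.

Take $m\triangleq x_p$, $\phi\triangleq\phi_p$ and $\nu(t)\triangleq\kappa(t,m(t),\phi(t))$. The map $\nu(\cdot)$ is a strategy, since its densities are continuous in $(t,u)$. Now \eqref{eq:backward} gives \eqref{eq:system} and the terminal condition in \eqref{eq:boundary}, while \eqref{eq:eps} gives the bound.
\end{proof}

\section{Equivalence with an optimal control problem}\label{sect:control}

Let $\mu_0\in\Sigma^d$. The distribution of an additional player who starts from $\mu_0$ and follows the strategy of the population satisfies
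\begin{equation}\label{eq:mu}
\frac{d}{dt}\mu(t)=\mu(t)\mathcal{Q}(t,m(t),\nu(t)).
\end{equation}
We call a process $(\phi,m,\mu,\nu)$ \emph{admissible for $\mu_0$} if it satisfies \eqref{eq:system}, \eqref{eq:boundary}, \eqref{eq:mu} and $\mu(t_0)=\mu_0$. We call it \emph{optimal for $\mu_0$} if it is admissible and minimizes the regret
\begin{equation}\label{eq:J}
J(\phi,m,\mu,\nu)\triangleq\mu_0\phi(t_0)-\mu(T)\sigma(m(T))-\int_{t_0}^T\mu(t)g(t,m(t),\nu(t))\,dt
\end{equation}
among all processes admissible for $\mu_0$. This is the control problem (16)--(20) of~\cite{Av}.

\begin{remark}\label{rem:sign}
Formula (16) of~\cite{Av} has a plus sign before the integral. This is a misprint: the proofs there, starting from formula (22), use the minus sign. With the plus sign the theorem fails. Indeed, for $d=1$, $Q=0$, $g=1$, $\sigma=0$, the equilibrium would have cost $2(T-t_0)$.
\end{remark}

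The identity in the next statement is the one used in~\cite{AV}.

\begin{proposition}\label{prop:J}
Let $\mu_0\in\Sigma^d$. Every process admissible for $\mu_0$ satisfies
\begin{equation}\label{eq:identity}
J(\phi,m,\mu,\nu)=\int_{t_0}^T\mu(t)\Delta(t,m(t),\phi(t),\nu(t))\,dt\geq0.
\end{equation}
The infimum of $J$ over these processes is $0$.
\end{proposition}
\begin{proof}
By \eqref{eq:Delta}, \eqref{eq:system} and \eqref{eq:mu},
\[\frac{d}{dt}(\mu\phi)=\mu\mathcal{Q}\phi-\mu H=-\mu\Delta-\mu g.\]
Integrating and using $\phi(T)=\sigma(m(T))$, we get the equality in \eqref{eq:identity}. The integrand is nonnegative because $\mu(t)\in\Sigma^d$ by Lemma~\ref{lm:positive}.

Next, complete the triple of Proposition~\ref{prop:approx} by the solution of the linear equation \eqref{eq:mu} with $\mu(t_0)=\mu_0$. The resulting process is admissible, and \eqref{eq:identity} gives $J\leq\varepsilon(T-t_0)$. Here $\varepsilon>0$ is arbitrary.
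\end{proof}

\begin{theorem}[{\cite[Theorem~4.2]{Av}}]\label{th:main}
Assume \textup{(C1)--(C3)}, and fix $t_0\in[0,T]$, $m_0\in\Sigma^d$. For a measurable function $(\phi^*,m^*):[t_0,T]\to\rd\times\Sigma^d$ and a strategy $\nu^*$, the five conditions below are equivalent. In them, \eqref{eq:mu} is taken with $m=m^*$ and $\nu=\nu^*$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $(\phi^*,m^*)$ is a solution of the mean field game with equilibrium strategy $\nu^*$.
\item For some $\mu_0\in\Sigma^d$ with positive coordinates and some $\mu^*$, the process $(\phi^*,m^*,\mu^*,\nu^*)$ is optimal for $\mu_0$.
\item For every $\Sigma^d$-valued solution $\mu^*$ of \eqref{eq:mu}, the process $(\phi^*,m^*,\mu^*,\nu^*)$ is optimal for $\mu^*(t_0)$.
\item For some $\mu_0\in\Sigma^d$ with positive coordinates and some $\mu^*$, the process $(\phi^*,m^*,\mu^*,\nu^*)$ is admissible for $\mu_0$ and has $J=0$.
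\item For every $\Sigma^d$-valued solution $\mu^*$ of \eqref{eq:mu}, the process $(\phi^*,m^*,\mu^*,\nu^*)$ is admissible for $\mu^*(t_0)$ and has $J=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(v). By Definition~\ref{def:solution}, the process is admissible and $\Delta=0$ a.e. along it. So $J=0$ by \eqref{eq:identity}.

(v)$\Rightarrow$(iii). By \eqref{eq:identity}, no admissible process has negative cost.

(iii)$\Rightarrow$(ii). Take the solution of \eqref{eq:mu} with $\mu^*(t_0)=(1/d,\ldots,1/d)$. It is $\Sigma^d$-valued by Lemma~\ref{lm:positive}.

(ii)$\Rightarrow$(iv). An optimal process attains the infimum of $J$, which is $0$ by Proposition~\ref{prop:J}.

(iv)$\Rightarrow$(i). By \eqref{eq:identity}, the sum $\sum_i\mu_i^*(t)\Delta_i(t,m^*(t),\phi^*(t),\nu^*(t))$ vanishes for a.e. $t$. Every $\Delta_i$ is nonnegative, and every $\mu_i^*(t)$ is positive by Lemma~\ref{lm:positive}. Hence $\Delta=0$ a.e. along the process. Conditions \eqref{eq:system} and \eqref{eq:boundary} hold by admissibility.
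\end{proof}

If $m_0$ has positive coordinates, one may take $\mu_0=m_0$. Then $\mu=m$ for every admissible process, by uniqueness for the linear equation \eqref{eq:mu}. This gives \cite[Corollary~4.3]{Av}.

\section{Dependence of solutions on the initial distribution}\label{sect:dependence}

Let $\mathcal{W}(t_0,m_0)$ be the set of vectors $\phi(t_0)$, where $(\phi,m)$ ranges over the solutions of the mean field game with initial data $(t_0,m_0)$. Following~\cite{Av}, we call $\mathcal{V}:[0,T]\times\Sigma^d\rightrightarrows\rd$ a value multifunction if $\mathcal{V}(t_0,m_0)\subset\mathcal{W}(t_0,m_0)$ for all $(t_0,m_0)$.

We record the accumulated regret in one more variable:
\begin{equation}\label{eq:z}
\frac{d}{dt}z(t)=\mu(t)\Delta(t,m(t),\phi(t),\nu(t)).
\end{equation}
Put $E\triangleq\rd\times\Sigma^d\times\Sigma^d\times\mathbb{R}$. A \emph{motion} on $[s,r]$ is a function $\xi=(\phi,m,\mu,z):[s,r]\to E$ that satisfies \eqref{eq:system}, \eqref{eq:mu} and \eqref{eq:z} for some strategy. A set $\mathcal{A}\subset[0,T]\times E$ is \emph{viable} \cite[Definition~5.2]{Av} if, whenever $(s,\xi_*)\in\mathcal{A}$ and $s<r\leq T$, some motion on $[s,r]$ has $\xi(s)=\xi_*$ and $(r,\xi(r))\in\mathcal{A}$.

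\begin{theorem}[{\cite[Theorem~5.3]{Av}}]\label{th:viability}
Assume \textup{(C1)--(C3)}. Let $\mathcal{A}$ be a viable set such that $\phi=\sigma(m)$ and $z=0$ whenever $(T,\phi,m,\mu,z)\in\mathcal{A}$. Suppose that, for all $(t_0,m_0)$ and $\phi_0\in\mathcal{V}(t_0,m_0)$, there is $\mu_0\in\Sigma^d$ with positive coordinates such that $(t_0,\phi_0,m_0,\mu_0,0)\in\mathcal{A}$. Then $\mathcal{V}$ is a value multifunction.
\end{theorem}
\begin{proof}
Let $\phi_0\in\mathcal{V}(t_0,m_0)$. If $t_0=T$, then $\phi_0=\sigma(m_0)\in\mathcal{W}(T,m_0)$. Otherwise, use viability with $s=t_0$ and $r=T$. It gives a motion that starts at $(\phi_0,m_0,\mu_0,0)$ and has $\phi(T)=\sigma(m(T))$, $z(T)=0$. The corresponding process is admissible for $\mu_0$, and $J=z(T)-z(t_0)=0$ by \eqref{eq:identity}. The implication (iv)$\Rightarrow$(i) yields $\phi_0\in\mathcal{W}(t_0,m_0)$.
\end{proof}

The closedness of $\mathcal{A}$, which is assumed in~\cite{Av}, was not needed.

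\begin{theorem}[{\cite[Theorem~5.5]{Av}}]\label{th:attainability}
Assume \textup{(C1)--(C3)}. Let $\mathcal{A}_*$ consist of all points $(s,\xi(s))$, where $s\in[0,T]$ and $\xi=(\phi,m,\mu,z)$ is a motion on $[s,T]$ with $\phi(T)=\sigma(m(T))$ and $z(T)=0$. Then, for every $\vartheta\in\Sigma^d$ with positive coordinates and all $(t_0,m_0)$,
\[\mathcal{W}(t_0,m_0)=\{\phi_0:\ (t_0,\phi_0,m_0,\vartheta,0)\in\mathcal{A}_*\}.\]
\end{theorem}
\begin{proof}
By \eqref{eq:identity} and \eqref{eq:z}, the point $(t_0,\phi_0,m_0,\vartheta,0)$ lies in $\mathcal{A}_*$ if and only if some process admissible for $\vartheta$ has $\phi(t_0)=\phi_0$ and $J=0$. By the implications (iv)$\Rightarrow$(i) and (i)$\Rightarrow$(v), this is equivalent to $\phi_0\in\mathcal{W}(t_0,m_0)$.
\end{proof}

\begin{remark}\label{rem:misprints}
In equation (25) of~\cite{Av}, which corresponds to \eqref{eq:z}, the term $\mu H$ is printed with a minus sign. We use the plus sign, as formula (26) of that paper requires. Also, Theorem~5.5 of~\cite{Av} is stated with the vector $(1/\sqrt d,\ldots,1/\sqrt d)$, which is not in $\Sigma^d$ for $d>1$. It should be normalized to $(1/d,\ldots,1/d)$.
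\end{remark}

\section*{Appendix. From approximate to exact solutions}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

The existence theorem was not used above, but it follows quickly from Proposition~\ref{prop:approx}. Here we do need the sequential compactness of relaxed controls \cite[Chapter~IV]{Warga}. It states that every sequence of strategies has a subsequence $\nu^n$ for which there is a strategy $\nu$ with
\begin{equation}\label{eq:weak}
\int_{t_0}^T\!\int_Uf(t,u)\,\nu_i^n(t,du)\,dt\longrightarrow\int_{t_0}^T\!\int_Uf(t,u)\,\nu_i(t,du)\,dt
\end{equation}
for all $i$ and all bounded $f$ that are measurable in $t$ and continuous in $u$.

\begin{theorem}[{\cite[Theorem~3.2]{Av}}]\label{th:existence}
If \textup{(C1)--(C3)} hold, then the mean field game has a solution for all $t_0\in[0,T]$ and $m_0\in\Sigma^d$.
\end{theorem}
\begin{proof}
Let $(\phi^n,m^n,\nu^n)$ be given by Proposition~\ref{prop:approx} with $\varepsilon=1/n$. Then
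\begin{gather*}
m^n(t)=m_0+\int_{t_0}^tm^n\mathcal{Q}(\tau,m^n,\nu^n)\,d\tau,\qquad
\phi^n(t)=\sigma(m^n(T))+\int_t^TH(\tau,m^n,\phi^n)\,d\tau,\\
0\leq\int_{t_0}^T\Delta_i(\tau,m^n,\phi^n,\nu^n)\,d\tau\leq\frac{T-t_0}{n}.
\end{gather*}
Since $\sigma$ is bounded and $H$ grows linearly, Gronwall's inequality bounds $\phi^n$ uniformly. So the functions $(\phi^n,m^n)$ are uniformly bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, we may assume that they converge uniformly to some $(\phi,m)$. We may also assume \eqref{eq:weak}.

By uniform continuity on compact sets, replacing $(\phi^n,m^n)$ with $(\phi,m)$ changes the three integrals by $o(1)$. After this replacement, \eqref{eq:weak} lets us pass to the limit. We obtain \eqref{eq:system}, \eqref{eq:boundary} and $\int_{t_0}^T\Delta_i(\tau,m,\phi,\nu)\,d\tau=0$ for all $i$. As $\Delta_i\geq0$, Definition~\ref{def:solution} is satisfied.
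\end{proof}

\begin{remark}
Conversely, Theorem~\ref{th:existence} implies Brouwer's theorem for $\Sigma^d$, so the topological tool used in Proposition~\ref{prop:approx} is no stronger than necessary. Let $F:\Sigma^d\to\Sigma^d$ be continuous. Take $U=\Sigma^d$, $t_0=0$, $T=\ln2$, any $m_0\in\Sigma^d$, and
\[Q_{i,j}=u_j\ \ (j\neq i),\qquad g=-\tfrac12e^{t-T}\|u\|^2,\qquad\sigma(m)=F(\pi(2m-m_0))^{\top}.\]
Given a solution of this game, put $u^*\triangleq\sigma(m(T))^{\top}\in\Sigma^d$. Since $H_i+\phi_i$ does not depend on $i$, the Bellman equation gives $\phi_i(t)-\phi_j(t)=e^{t-T}(u_i^*-u_j^*)$. Hence $\delta_i=\frac12e^{t-T}\|u-u^*\|^2$ along the solution, and every $\nu_i(t)$ is the point mass at $u^*$ for a.e. $t$. Thus $\frac{d}{dt}m=u^*-m$, which gives $2m(T)-m_0=u^*$. By the definition of $\sigma$, this means $u^*=F(u^*)$.
\end{remark}

\end{document}
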